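# Counting the Hidden Units of a First-Order Logic Program — An Instance-Optimal Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covered logic programs can be approximated by connectionist systems to any accuracy, but the known constructions do not tell us how many hidden units a given program needs. We answer this question for every finite covered program. From the clauses and the level mapping we read off a number $c(l)$, the level beyond which input digits are at most copied into the first $l$ output digits. Up to logarithmic factors and a constant factor in the accuracy, $2^{c(l)/L}$ units in $L$ hidden layers are necessary and sufficient for $l$ digits of accuracy. This holds for sigmoidal, raised-cosine and Gaussian units with polynomially bounded weights, and for triangular and rectified linear units with arbitrary weights. The lower bound persists if the network may fail on a constant fraction of all interpretations. For programs with infinitely many atoms that depend on no atom, we also find the best exponent over all level mappings. It is given by the growth rate of the dependency graph, and coming near it may require a level mapping which decides the halting problem.

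## 1 Introduction

A level mapping turns interpretations into real numbers, and the single-step operator of a logic program $P$ into a function $f_P$ on a Cantor set. For covered programs, this function can be approximated by feed-forward networks [6; 7]. Bader, Hitzler and Witzel [2] made this constructive. To obtain $l$ digits of $f_P$, they find the greatest relevant input level $\hat l$, cut the domain into $2^{\hat l}$ pieces, and spend one or two hidden units on each. The later multi-dimensional construction [1] also rests on constant pieces.

For the running example of [2], this is very wasteful. Its graph lies on a straight line, so a single unit would do. The authors remark that such a line is not to be expected in general. This suggests a question: *how many hidden units does a given program need, and are straight lines the only way to save any?* Smooth units might exploit many other regularities of a finite program, particularly as a network is free to do anything in the gaps of the Cantor set.

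We are not aware of earlier lower bounds for individual programs in this setting. Circuit emulations [8] give upper bounds, and the counting bound of [11] concerns a whole class of propositional programs. In approximation theory, lower bounds at fixed depth are known for rapidly oscillating functions [14; 16] and, for rectified linear units, for smooth non-affine functions [18]. But $f_P$ is not defined on any interval, and we will meet hard programs for which it is monotone.

We will show that straight lines are indeed the only source of savings, and determine the network size for each finite covered program, each level mapping and each fixed depth. Two observations carry the lower bound. A function of nearly constant slope can follow $f_P$ only where the program copies digits. And a finite program which fails to copy in one place fails to do so in a constant fraction of all places.

Section 2 fixes the notation, and Section 3 introduces the copy level. We construct networks in Section 4 and show in Section 5 that they are essentially optimal. In Section 6 we optimise the level mapping. Section 7 discusses what remains open.

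## 2 Preliminaries

### 2.1 Logic Programs

Throughout, $P$ is a finite set of clauses $A\leftarrow L_1\wedge\dots\wedge L_n$, where $A$ is an atom and the $L_i$ are literals. The language is finite and its Herbrand base $\mathcal B_P$ is infinite. We assume that $P$ is *covered*, i.e. each variable of a body occurs in the corresponding head. For $I\subseteq\mathcal B_P$, the set $T_P(I)$ consists of the heads of those ground instances of clauses whose bodies are true in $I$.

A ground atom $A$ *depends on* $B$ if there are two interpretations, differing only in $B$, whose images under $T_P$ differ in $A$. Drawing an edge from $A$ to $B$ in this case gives the *dependency graph*. Let $\Delta$ be the total number of body literals in $P$. A covered clause has at most one ground instance with a given head, so each atom depends on at most $\Delta$ atoms.

A *level mapping* is a bijection $\|\cdot\|:\mathcal B_P\to\{1,2,\dots\}$. Let $r(l)$ be the greatest level of an atom on which some atom of level at most $l$ depends, or $0$ if there is none. This is the number $\hat l$ of [2], except that body literals without any effect are ignored.

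### 2.2 Connectionist Systems

A *network of depth $L$* has one input, $L$ hidden layers and one output. Each hidden unit applies the activation function $\varphi$ to an affine function of the preceding layer. The output is an affine function of the last hidden layer. All coefficients, including biases, are called *weights*, and the *size* is the number of hidden units.

Writing $t_+=\max\{t,0\}$, we allow any one of the following activation functions.

| activation | $\varphi(t)$ |
|---|---|
| rectified linear | $t_+$ |
| triangular | $(1-\lvert t\rvert)_+$ |
| raised cosine | $\frac12(1+\cos\pi t)$ on $[-1,1]$, and $0$ elsewhere |
| sigmoidal | $1/(1+e^{-t})$ |
| Gaussian | $e^{-t^2}$ |

The case $L=1$ contains the sigmoidal and the radial basis function networks of [2]. In Sections 4 and 5, implied constants depend only on $\Delta$, $L$ and the base $b$ below. In particular, they do not depend on the level mapping.

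### 2.3 Digits and Cells

Fix $b\ge3$ and let $R(I)=\sum_{A\in I}b^{-\|A\|}$. The range of $R$ is denoted by $D_f$, and $f_P=R\circ T_P\circ R^{-1}$. For $x\in D_f$ we write
$$x=\sum_{k\ge1}x_kb^{-k},\qquad f_P(x)=\sum_{j\ge1}y_jb^{-j},\qquad x_k,y_j\in\{0,1\}.$$
Each $y_j$ is a Boolean function of at most $\Delta$ of the digits $x_k$. Put
$$w_k=\frac{b^{-k}}{b-1},\qquad g_k=(b-2)w_k\ \ge\ w_k .$$

For $u\in\{0,1\}^m$, the *cell* $[u]$ of *order* $m$ consists of all $x\in D_f$ whose digits begin with $u$. Its convex hull $J_u$ has length $w_m$, and its two halves $[u0]$ and $[u1]$ are separated by a gap of length $g_{m+1}$. Thus points which share $m$ digits have distance at most $w_m$, while points which differ within the first $m$ digits have distance at least $g_m$.

*Fractions* of $D_f$ or of a cell are measured by choosing the free digits independently and uniformly. We will repeatedly use the following fact.

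$(*)$ If a Boolean function of at most $q$ digits takes some value on a cell, then it takes this value on a fraction at least $2^{-q}$ of the cell.

## 3 Finding the Straight Pieces

We first describe those cells on which $f_P$ follows a straight line, to $l$ digits, for an obvious reason. The symbol $\oplus$ denotes addition modulo 2.

**Definition 3.1.** A cell of order $m$ is *$l$-straight* if there are $k\in\{0,\dots,l\}$ and $\sigma\in\{0,1\}$ such that, on this cell, $y_1,\dots,y_k$ are constant and
$$y_{k+i}=x_{m+i}\oplus\sigma\qquad(1\le i\le l-k).$$
The *copy level* $c(l)$ is the least $m\ge0$ for which all cells of order $m$ are $l$-straight.

The numbers $k$ and $\sigma$ may vary from cell to cell. Taking $k=l$ shows that $c(l)\le r(l)$. So $c(l)$ can be found by a finite inspection of the ground clauses with heads of level at most $l$.

**Example 3.2.** The following three programs are acyclic.

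1. The running example of [2] consists of $e(0)$ and $e(s(X))\leftarrow\neg e(X)$, with $\|e(s^n(0))\|=n+1$. Here $y_1=1$ and $y_{i+1}=x_i\oplus1$. Hence $r(l)=l-1$, but $c(l)=0$.

2. Consider $e(0)$, $\ e(s(X))\leftarrow o(X)$ and $o(X)\leftarrow\neg e(X)$, with $\|e(s^n(0))\|=2n+1$ and $\|o(s^n(0))\|=2n+2$. Again $r(l)=l-1$. But now only every second digit is negated, so $c(l)=l-2$ for $l\ge2$.

3. Consider $p(s_0(X))\leftarrow p(X)$ and $p(s_1(X))\leftarrow p(X)$, with $\|p(0)\|=1$ and $\|p(s_i(t))\|=2\|p(t)\|+i$. Then $y_1=0$ and $y_{2j}=y_{2j+1}=x_j$. The function $f_P$ is increasing, and $c(l)=\lfloor(l-1)/2\rfloor$.

Our first lemma says that a failure to copy is never rare.

**Lemma 3.3.** If one cell of order $m$ is not $l$-straight, then at least $2^{m-2\Delta}$ cells of order $m$ are not $l$-straight.

*Proof.* Put $y_0=0$. A cell $[u]$ of order $m$ is $l$-straight if and only if the following two conditions hold on it for each $j=1,\dots,l$.

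- If $y_{j-1}$ is constant, then $y_j$ is constant, or $x_{m+1}$, or $x_{m+1}\oplus1$.
- If $y_{j-1}=x_i\oplus\sigma$ with $i>m$, then $y_j=x_{i+1}\oplus\sigma$.

For fixed $j$, the truth of these conditions depends on at most $2\Delta$ digits of $u$. A violation therefore persists when the other digits are changed. □

Next we compare the two levels $c$ and $r$.

**Lemma 3.4.** For all $l\ge1$, we have $r(l)\le\max\{c(l),r(l-1)\}+1$.

*Proof.* Suppose that $y_l$ depends on $x_i$ with $i>c(l)+1$. Then it does so on some cell of order $c(l)$. This cell is $l$-straight, so $l\ge2$, and on the cell we have $y_l=x_i\oplus\sigma$ and $y_{l-1}=x_{i-1}\oplus\sigma$. Hence $i-1\le r(l-1)$. □

## 4 Constructing Small Networks

We first build a network from idealised units, and then replace these by standard ones.

### 4.1 Window Units

For $\nu\in\{0,1\}$, define the *window* $\omega_\nu$ by $\omega_\nu(t)=t^\nu$ for $|t|<2$ and $\omega_\nu(t)=0$ otherwise. An argument $t$ is *safe* if $|t|\le1$ or $|t|\ge3$.

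Each layer will read one block of digits, following the digit extraction of [3; 15]. Since each output digit depends on few input digits, the layer which reads the last block can also evaluate the clauses.

**Lemma 4.1.** Let $l\ge1$ and $c=c(l)$. There is a network of depth $L$ with $O((l+c)2^{c/L})$ window units and weights $2^{O(c+1)}$ which approximates $f_P$ on $D_f$ up to $w_l$. For inputs from $D_f$, all arguments of its units are safe and of absolute value $2^{O(c+1)}$.

*Proof.* Choose $0=m_0\le\dots\le m_L=c$ with $m_i-m_{i-1}\le\lceil c/L\rceil$, and let $\xi_i=\sum_{k>m_i}x_kb^{-k}\in[0,w_{m_i}]$. For each binary word $v$ indexed by the block $(m_{i-1},m_i]$, put
$$z_v=\sum_k v_kb^{-k},\qquad t_v=\frac{2(\xi_{i-1}-z_v)}{w_{m_i}}-1.$$
If $v$ is the $i$-th block of $x$, then $t_v=2\xi_i/w_{m_i}-1\in[-1,1]$. Otherwise $|t_v|\ge3$, because distinct $z_v$ differ by at least $b^{-m_i}\ge2w_{m_i}$.

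For $i<L$, layer $i$ contains the units $\omega_0(t_v)$ and $\omega_1(t_v)$ for all these $v$, and the units $\omega_1(x_k)=x_k$ for $k\le m_{i-1}$. We have
$$x_k=\sum_v v_k\,\omega_0(t_v)\quad(m_{i-1}<k\le m_i),\qquad \xi_i=\frac{w_{m_i}}2\Big(1+\sum_v\omega_1(t_v)\Big).$$
So, starting from $\xi_0=x$, the numbers $x_1,\dots,x_{m_i}$ and $\xi_i$ are affine functions of layer $i$, as the next layer requires.

For $j\le l$, let $E_j$ be the set of those $k\le m_{L-1}$ for which $y_j$ depends on $x_k$. For each $j\le l$, each $\alpha\in\{0,1\}^{E_j}$ and each word $v$ for the last block, layer $L$ contains the two windows with argument
$$t_{j,\alpha,v}=t_v+(2b^c+4)\cdot\#\{k\in E_j: x_k\ne\alpha_k\}.$$
This is an affine function of the preceding layer. Since $|t_v|\le2b^c+1$, it has absolute value at least $3$ unless both $\alpha$ and $v$ agree with $x$. If they do, it equals $2\xi_L/w_c-1$.

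The pair $(\alpha,v)$ determines $y_j$ as a function of $x_{c+1},x_{c+2},\dots$. We let its two windows contribute the following to the output:

- $\beta b^{-j}\omega_0$, if this function is the constant $\beta$;
- $\frac12w_{j-1}\big(\omega_0+(-1)^\sigma\omega_1\big)$, if it is $x_{c+1}\oplus\sigma$;
- nothing, in all other cases.

When $\alpha$ and $v$ agree with $x$, the second expression equals $\sum_{i\ge1}(x_{c+i}\oplus\sigma)b^{-(j-1+i)}$. The cell of order $c$ which contains $x$ is $l$-straight. Hence the output is a point of $D_f$ whose first $l$ digits are $y_1,\dots,y_l$. The bounds on size, weights and arguments can be read off from the construction. □

### 4.2 Standard Units

For sigmoidal and Gaussian units we use quasi-interpolation in the manner of [10].

**Lemma 4.2.** For each of the five activation functions, each $\nu\in\{0,1\}$ and each integer $T\ge1$, there is a linear combination of $O(T^2)$ functions $\varphi(\alpha t+\beta)$, with all coefficients $2^{O(T)}$, which is within $2^{-T}$ of $\omega_\nu(t)$ whenever $|t|\le3/2$ or $5/2\le|t|\le2^T$.

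*Proof.* It suffices to reach the error $O(e^{-T/2})$, since we may then replace $T$ by a constant multiple.

On the stated set, $\omega_\nu$ is a linear combination of the four functions $(t\pm\frac32)_+$ and $(t\pm\frac52)_+$. This settles rectified linear units. It also settles triangular units, for which $K\varphi(t/K-1)=t_+$ when $|t|\le K$.

For the raised cosine and $|t|\le K$ we have
$$q(t):=(2K/\pi)^2\varphi(t/K-1)=(2K/\pi)^2\sin^2\frac{\pi t_+}{2K}=t_+^2+O(t^4/K^2).$$
With $\eta=2^{-T}$ and $K=2^{3T+3}$, it follows that $(q(t+\eta)-q(t))/(2\eta)=t_++O(2^{-T})$ for $|t|\le2^T+3$. This settles the third case.

For Gaussian units put $\kappa(t)=\varphi(t)/\sqrt\pi$, and for sigmoidal units put $\kappa(t)=\varphi(t+\frac12)-\varphi(t-\frac12)$. In both cases $\kappa$ is an even probability density with $\kappa(t)=O(e^{-|t|})$. Its Fourier transform is $e^{-\zeta^2/4}$ or $2\pi\sin(\zeta/2)/\sinh(\pi\zeta)$, respectively. Both transforms, and their derivatives, are $O(e^{-|\zeta|})$. Poisson summation therefore gives, uniformly in $z$,
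$$\frac1T\sum_{k\in\mathbb Z}\kappa\big(z-\tfrac kT\big)=1+O(e^{-T}),\qquad \frac1T\sum_{k\in\mathbb Z}\big(z-\tfrac kT\big)\kappa\big(z-\tfrac kT\big)=O(e^{-T}).$$
Now consider
$$Q(t)=\frac1T\sum_{|k|\le2T^2}\Big(\frac k{T^2}\Big)^{\nu}\kappa\Big(Tt-\frac kT\Big).$$
For $|t|\le3/2$, the two formulas with $z=Tt$ show that the corresponding sum over all $k\in\mathbb Z$ is $t^\nu+O(e^{-T})$. The omitted terms have $|Tt-k/T|\ge T/2$ and contribute $O(e^{-T/2})$. For $|t|\ge5/2$, all terms of $Q$ have $|Tt-k/T|\ge T/2$, so $Q(t)=O(e^{-T/2})$. □

**Theorem 4.3.** Let $l\ge1$ and $c=c(l)$. For each of the five activation functions there is a network of depth $L$, size $O\big((l+c)^3\,2^{c/L}\big)$ and weights $2^{O(l+c)}$ which approximates $f_P$ up to $b^{-l}$ on all of $D_f$.

*Proof.* Replace each window in Lemma 4.1 by the combination from Lemma 4.2, and absorb its outer coefficients into the next affine map. This preserves the depth.

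Let $M=2^{O(l+c)}$ bound the size, the weights and the arguments of the window network. Let $\varepsilon_i$ be the largest error in a simulated window of layer $i$, with $\varepsilon_0=0$. Windows are 1-Lipschitz within distance $1/2$ of a safe argument. Hence $\varepsilon_i\le2^{-T}+M^2\varepsilon_{i-1}$, provided that $M^2\varepsilon_{i-1}\le1/2$ and $2^T\ge M+1$.

A suitable $T=O(l+c)$ ensures these conditions for all $i\le L$ and changes the output by at most $w_l$. The total error is then at most $2w_l\le b^{-l}$. □

## 5 Excluding Smaller Networks

### 5.1 Nearly Constant Slopes

Affine maps of a self-similar Cantor set into itself are known to be very restricted [5]. We need a statement of this kind which tolerates a varying slope, an error and a set of exceptions, and which still has an exact conclusion.

Fix $l\ge1$ and put $\delta=w_l/20$. Given a real function $h$, call $x\in D_f$ *good* if $|h(x)-f_P(x)|\le\delta$, and *bad* otherwise.

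**Lemma 5.1.** Let $[u]$ be a cell of order $m$ whose bad points form a fraction $\eta<2^{-\Delta-5}$. Suppose that $h$ is continuously differentiable on $J_u$ and that one of the following holds throughout $J_u$:

1. $|h'|\le b^{-l}/2$;
2. $|h'|\ge2b^m$;
3. $a\le|h'|\le\frac54a$, for some $a>0$.

Then $[u]$ is $l$-straight.

*Proof.* Call a cell $[v]\subseteq[u]$ of order $k$ *full* if each of its eight subcells of order $k+3$ contains a good point. We note three facts.

- For each $k\ge m$, the cells of order $k$ which are not full cover a fraction at most $8\eta$ of $[u]$. In particular, $[u]$ is full.
- A full cell of order $k$ contains two good points at distance at least $w_k-2w_{k+3}\ge\frac{25}{27}w_k$.
- By $(*)$, a digit $y_j$ which is constant on the good points of $[u]$ is constant on $[u]$.

In case 1, the values of $f_P$ at good points of $[u]$ differ by at most $w_l/2+2\delta<g_l$. So $y_1,\dots,y_l$ are constant on $[u]$. Case 2 cannot occur, as two values of $f_P$ would differ by at least $\frac{50}{27}w_0-2\delta>w_0$.

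In case 3 we may assume $h'>0$. Otherwise we pass to $w_0-h$ and $w_0-f_P$, which negates all the $y_j$. Let $\tau$ be the unique integer with $\frac12\le ab^\tau<\frac b2$.

*Claim.* Let $[v]\subseteq[u]$ be full and of order $k$. Then $k+\tau\ge0$. On the good points of $[v]$, the digits $y_j$ with $j\le\min\{l,k+\tau\}$ are constant, and $y_{k+\tau+1}=x_{k+1}$ if $k+\tau<l$.

To prove this, let $q\in\{0,\dots,l\}$ be maximal such that $y_1,\dots,y_q$ are constant on the good points of $[v]$. Then $\frac{25}{27}aw_k\le w_q+2\delta\le1.1\,w_q$, so
$$ab^{q-k}\le1.188<b/2.\tag{1}$$
Hence $q\le k+\tau$. This proves the claim if $q=l$.

Now let $q<l$, so that $2\delta\le g_{q+1}/10$. If two good points $x,x'\in[v]$ differ in $y_{q+1}$, then $\frac54a|x-x'|\ge g_{q+1}-2\delta$. Together with (1), this gives
$$|x-x'|\ \ge\ \frac{0.72\,g_{k+1}}{ab^{q-k}}\ >\ 0.6\,g_{k+1}.\tag{2}$$

Within one half of $[v]$, points in equal or neighbouring subcells of order $k+3$ have distance at most $g_{k+2}+2w_{k+3}\le\frac59g_{k+1}$. Since $[v]$ is full, (2) shows that $y_{q+1}$ is constant on the good points of each half. The two values differ, by the choice of $q$. The left one is $0$, because $h$ is increasing and $2\delta<g_{q+1}$. So $y_{q+1}=x_{k+1}$ on the good points of $[v]$.

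Finally, take good points in the two subcells next to the central gap. Their distance is at most $g_{k+1}+2w_{k+3}\le\frac{11}9g_{k+1}$. The first inequality of (2) yields $ab^{q-k}\ge0.72\cdot\frac9{11}>\frac12$. With (1) we obtain $q=k+\tau$, and the claim is proved.

Applied to $[u]$ itself, the claim shows that $y_j$ is constant on $[u]$ for $j\le\min\{l,m+\tau\}$. For $k\ge m$ with $k+\tau<l$, it shows that $y_{k+\tau+1}\oplus x_{k+1}$ vanishes outside a fraction $9\eta<2^{-\Delta-1}$ of $[u]$. This function depends on at most $\Delta+1$ digits, so by $(*)$ it vanishes on all of $[u]$. Thus $[u]$ is $l$-straight. □

### 5.2 Counting Pieces

The next lemma combines two standard techniques: replacing smooth units by piecewise polynomials [4], and counting pieces layer by layer [16].

**Lemma 5.2.** Consider a network of depth $L$ and size $n$ whose weights are bounded in absolute value by $W\ge2$. There are an integer $d=O\big((l+\log(nW))^2\big)$, a set $Z\subseteq\mathbb R$ with $|Z|+1\le(4n)^Ld^{L^2}$, and a function $h$ such that

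- $h$ is a polynomial of degree at most $d^L$ on each component of $\mathbb R\setminus Z$, and
- $h$ differs from the output of the network by at most $w_l/40$ everywhere.

For rectified linear and triangular units, we can take $d=1$ regardless of $W$.

*Proof.* For $T\ge1$, we first find a function $\tilde\varphi$ within $2^{-T}$ of $\varphi$ which has at most three breakpoints and is otherwise polynomial of degree $d=O(T^2)$. It need not be continuous. For the two piecewise linear activations take $\tilde\varphi=\varphi$. For the raised cosine use a Taylor polynomial on $[-1,1]$.

The remaining two functions are within $e^{-T}$ of a constant on each side of $[-T,T]$, and are holomorphic and bounded for $|\operatorname{Im}z|\le1$. We use Bernstein's theorem [17, Theorem 8.2]: a function which is holomorphic and bounded by $M$ in the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$ is, on $[-1,1]$, within $2M\varrho^{-d}/(\varrho-1)$ of a polynomial of degree $d$. Applying it to $\varphi(Tz)$ with $\varrho=1+1/T$ gives the required polynomial on $[-T,T]$.

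Let $h$ be computed by the network with $\tilde\varphi$ in place of $\varphi$. All five activations are 2-Lipschitz, so the errors in successive layers satisfy $\varepsilon_i\le2^{-T}+2nW\varepsilon_{i-1}$. The output changes by at most $2^{-T}(3nW)^L$, so some $T=O(l+\log(nW))$ suffices.

Consider an interval on which all units of layer $i-1$ are polynomials of degree at most $d^{i-1}$. There, the argument of a unit of layer $i$ is either constant or meets the breakpoints at most $3d^{i-1}$ times. So layer $i$ multiplies the number of intervals by at most $1+3nd^{i-1}\le4nd^{L}$, and the degree by at most $d$. □

**Theorem 5.3.** There is a constant $C=C(\Delta,b,L)$ with the following property. Let $l\ge1$ and $c=c(l)$. Suppose that a network of depth $L$ and size $n$, with weights bounded by $W\ge2$, approximates $f_P$ up to $b^{-l-4}$ on all but a fraction $2^{-3\Delta-6}$ of $D_f$. Then
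$$n\ \ge\ \frac{2^{c/L}}{C\,\big(l+c+\log(nW)\big)^{C}}.$$
For rectified linear and triangular units, $n\ge2^{c/L}/C$ regardless of the weights.

*Proof.* We may assume $c\ge1$. Put $m=c-1$, and take $d$, $Z$ and $h$ from Lemma 5.2. Since $b^{-l-4}\le\frac2{81}w_l<w_l/40$, the points which are bad for $h$ form a fraction at most $2^{-3\Delta-6}$ of $D_f$.

By Markov's inequality, at most $2^{m-2\Delta-1}$ cells of order $m$ have a bad fraction of $2^{-\Delta-5}$ or more. By Lemma 3.3, at least $2^{m-2\Delta}$ cells of order $m$ are not $l$-straight. So at least $2^{m-2\Delta-1}$ cells of order $m$ are not $l$-straight and have a bad fraction below $2^{-\Delta-5}$. Call these cells *critical*.

Let $a_i=\frac12b^{-l}(5/4)^i$, and let $i_0=O(l+c)$ be minimal with $a_{i_0}\ge2b^m$. On each component of $\mathbb R\setminus Z$ where $h'$ is not constant, add to $Z$ all points with $|h'|\in\{a_0,\dots,a_{i_0}\}$. The resulting set $Z'$ satisfies
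$$|Z'|\le(4n)^Ld^{L^2}\big(1+2(i_0+1)d^L\big).$$

If $J_u$ avoids $Z'$, then one of the three cases of Lemma 5.1 holds on it. Hence the hull of each critical cell contains a point of $Z'$. These hulls are disjoint, so $|Z'|\ge2^{c-2\Delta-2}$, which gives the first assertion. For piecewise linear units we have $d=1$ and $Z'=Z$, which gives the second. □

We can now express the size in terms of the accuracy. Consider a family of networks of sizes $n_\epsilon$ which approximate $f_P$ up to $\epsilon$ on $D_f$. Its *exponent* is $\limsup_{\epsilon\to0}\log n_\epsilon/\log(1/\epsilon)$. It has *polynomially bounded weights* if its weights are $(n_\epsilon/\epsilon)^{O(1)}$.

**Definition 5.4.** The *rate* of a level mapping for $P$ is $\rho=\limsup_{l\to\infty}c(l)/l\in[0,\infty]$.

**Corollary 5.5.** For each of the five activation functions, the least exponent of a family of depth $L$ with polynomially bounded weights is exactly
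$$\frac{\rho\,\log_b2}{L}.$$

*Proof.* For the upper bound, apply Theorem 4.3 with $l=\lceil\log_b(1/\epsilon)\rceil$. Adding unused units if necessary, we have $n_\epsilon\ge2^{c(l)/L}$, so the weights are polynomially bounded. For the lower bound, Theorem 5.3 with $\epsilon=b^{-l-4}$ gives $c(l)/L\le\log_2n_\epsilon+O\big(\log(l+c(l)+\log n_\epsilon)\big)$ as $l\to\infty$. □

**Example 5.6.** The three programs of Example 3.2 have the rates $0$, $1$ and $\frac12$. For the second and third, the networks of [2] are thus optimal at depth one up to logarithmic factors, and every further hidden layer lowers the exponent. The third function is monotone, so its lower bound could not have been found by counting oscillations.

Some bound such as $\Delta$ is essential. The infinite program with the clauses $A_j\leftarrow A_j\wedge\neg A_1\wedge\dots\wedge\neg A_{j-1}$, where $\|A_j\|=j$, has $c(l)=l-1$. Yet its first $l$ output digits form a step function with only $l$ steps.

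## 6 Choosing the Level Mapping

The level mapping is not part of the program, so we may try to choose it with a small rate.

### 6.1 Minimising the Rate

Let $K_n(A)$ be the set of atoms reachable from $A$ in at most $n$ steps of the dependency graph. Pivato [13] related the polynomial growth of such sets to Hölder conjugacies of symbolic dynamical systems. For us, their exponential growth is decisive.

**Definition 6.1.** The *growth* of $P$ is
$$\gamma(P)=\sup_{A\in\mathcal B_P}\ \limsup_{n\to\infty}|K_n(A)|^{1/n}\ \ge1.$$
An atom is *idle* if it depends on no atom. The program is *almost acyclic* if only finitely many atoms are reachable from each atom, and only finitely many atoms lie on cycles (including loops).

Every program with a non-ground fact has infinitely many idle atoms. The same holds for any program once an unused unary predicate symbol is added to the language.

**Lemma 6.2.** Let a level mapping have rate $\rho$, and let $\lambda>\max\{1,\rho\}$. Then there is a constant $M$ with $|K_n(A)|\le M\lambda^n\|A\|$ for all $A$ and $n$.

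*Proof.* Choose $\beta\ge1$ such that $c(l)+1\le\lambda l+\beta$ for all $l$. Lemma 3.4 and induction give $r(l)\le\lambda l+\beta$. So all atoms in $K_n(A)$ have level at most $\lambda^n\big(\|A\|+\beta/(\lambda-1)\big)$, and their levels are distinct. □

**Theorem 6.3.**

1. If $\gamma(P)>1$, then every level mapping has rate at least $\gamma(P)$.
2. If there are infinitely many idle atoms, then a least rate exists. It is $0$ if $P$ is almost acyclic, and $\gamma(P)$ otherwise. In particular, it never lies strictly between $0$ and $1$.

*Proof.* Write $\gamma=\gamma(P)$. Lemma 6.2 gives $\gamma\le\max\{1,\rho\}$, which proves the first part. The second part follows from this inequality and the following three steps.

*Some level mapping has rate at most $\gamma$.* List the atoms as $A_1,A_2,\dots$ and put $S_n=\bigcup_{i\le k_n}K_n(A_i)$. Here $k_n\ge1$ is non-decreasing and tends to infinity so slowly that $\limsup|S_n|^{1/n}\le\gamma$. The sets $S_n$ increase to $\mathcal B_P$, and atoms in $S_n$ depend only on atoms in $S_{n+1}$. Define
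$$\lambda_n=\sup_{k\ge n}\max\big\{\gamma,(k|S_k|)^{1/k}\big\},\qquad d_n=\lceil\lambda_1\cdots\lambda_n\rceil,\qquad V_n=d_1+\dots+d_n.$$
The $\lambda_n$ decrease to $\gamma$. Hence $d_n\ge\lambda_n^n\ge n|S_n|$ and $d_{n+1}/d_n\to\gamma$. By the Stolz–Cesàro theorem, $V_{n+1}/V_n\to\gamma$.

In round $n$, we assign the levels in $(V_{n-1},V_n]$. The highest of them go to those atoms of $S_n$ which have no level yet, and the others go to fresh idle atoms. This defines a bijection. A non-idle atom numbered in round $n$ has level greater than $(1-1/n)V_n$, and depends only on atoms of level at most $V_{n+1}$. Therefore $\rho\le\limsup r(l)/l\le\gamma$.

*If $P$ is almost acyclic, then some level mapping has rate $0$.* The set $F$ of atoms reachable from cycles is finite, and we number it first. The remaining atoms can be listed so that each depends only on atoms in $F$ and on earlier ones. We number them in this order, skipping those which already have a level. Whenever $k$ levels have been used, we first insert enough fresh idle atoms for the next atom of the list to receive a level of at least $k^2$. Then $r(l)\le\max\{|F|,\sqrt l\}$.

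*If $P$ is not almost acyclic, then every rate is at least $1$.* Call $j$ *ascending* if $y_j$ depends on some $x_i$ with $i\ge j$. There are infinitely many ascending $j$. Otherwise, the atoms of level at most $l$ would be closed under dependency for all large $l$. As every cycle passes through an ascending level, $P$ would then be almost acyclic.

Suppose now that $\rho<1$, so that $c(j+1)<j$ for all $j\ge j_0$. Let $j\ge j_0$ be ascending, with $y_j$ depending on $x_i$ and $i\ge j$. Then $y_j$ depends on $x_i$ on some cell of order $c(j+1)$. On this cell, $y_j=x_i\oplus\sigma$ and $y_{j+1}=x_{i+1}\oplus\sigma$, so $j+1$ is ascending too. By induction all large levels are ascending, which leaves only finitely many idle atoms. This is a contradiction. □

**Example 6.4.** Consider the program
$$p(X)\leftarrow p(s_0(X))\wedge q(X),\qquad q(X)\leftarrow p(s_1(X)).$$
The numbers of atoms at distance $n$ from a given atom satisfy the Fibonacci recursion, so $\gamma(P)=(1+\sqrt5)/2$. No level mapping allows an exponent below $\frac{1+\sqrt5}{2L}\log_b2$. If the language has an unused unary predicate symbol, this exponent is attained.

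### 6.2 Computable Level Mappings

The constructions of [2] assume a computable level mapping. Networks of polynomial size can always be obtained under this assumption.

**Proposition 6.5.** Every finite covered program has a computable level mapping of rate at most $\Delta+1$.

*Proof.* Fix an effective list of the atoms. In round $l$, give the next free level to the first unnumbered atom of the list. Then number all unnumbered atoms on which the atom of level $l$ depends. After $l$ rounds at most $(\Delta+1)l$ levels are used, so $c(l)\le r(l)\le(\Delta+1)l$. □

The assumption can nevertheless cost an arbitrarily large factor in the exponent.

**Theorem 6.6.** For each integer $k\ge2$ there is a finite covered program without negation such that

1. some level mapping has rate at most $1$, but
2. the halting problem is decidable relative to every level mapping of rate less than $k$.

*Proof.* Fix a deterministic counter machine for which halting, as a property of the initial value of the first counter, is equivalent to the halting problem [12]. For each state $q$ we use a predicate $q(\bar X,Y)$. Here $\bar X$ holds the counters as numerals $s^n(0)$, and $Y$ is a clock. An increment becomes the clause
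$$q(\dots,X,\dots,Y)\leftarrow q'(\dots,s(X),\dots,s(Y)).$$
A conditional decrement becomes the two clauses
$$\begin{aligned}q(\dots,s(X),\dots,Y)&\leftarrow q'(\dots,X,\dots,s(Y)),\\ q(\dots,0,\dots,Y)&\leftarrow q''(\dots,0,\dots,s(Y)).\end{aligned}$$
For the halting state $q_h$, and with new function symbols $s_1,\dots,s_k$, we add
$$\begin{aligned}
q_h(\bar X,Y)&\leftarrow p(0,Y,0),\\
p(s(X),Y,Z)&\leftarrow p(X,Y,s_1(Z))\wedge\dots\wedge p(X,Y,s_k(Z)),\\
p(0,s(Y),Z)&\leftarrow p(Y,Y,s_1(Z))\wedge\dots\wedge p(Y,Y,s_k(Z)).
\end{aligned}$$
All clauses are covered. Each ground atom matches at most one head, and then depends on exactly the atoms in the corresponding body.

Along an edge between $p$-atoms, the pair consisting of the sizes of the second and the first argument decreases lexicographically. So only finitely many atoms are reachable from a $p$-atom. Every other atom depends on at most one atom. Hence $|K_n(A)|\le n+O_A(1)$ for every ground atom $A$, and $\gamma(P)=1$. All atoms of the form $p(0,0,z)$ are idle, so Theorem 6.3 gives the first assertion.

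Now take a level mapping of rate $\rho<k$, and choose $\lambda$ with $\max\{1,\rho\}<\lambda<k$. Let $B_i$ be the atom describing the initial configuration for input $i$, with clock $0$. Suppose that the machine halts on this input after $t$ steps. Then $B_i$ reaches $p(0,s^t(0),0)$ in $t+1$ steps. After $N=t(t+1)/2$ further steps, it reaches $k^N$ different atoms. Lemma 6.2 yields
$$\|B_i\|\ \ge\ M^{-1}\,(k/\lambda)^{t(t+1)/2}\,\lambda^{-t-1}.$$
The right-hand side is at least $t$ for all $t\ge t_0$, where $t_0$ does not depend on $i$. So we can decide whether the machine halts on input $i$ by running it for $\max\{t_0,\|B_i\|\}$ steps. □

## 7 Conclusions and Future Work

The number of hidden units which a finite covered program needs is governed by one combinatorial quantity, its copy level. The five activation functions are equally economical up to logarithmic factors, and $L$ hidden layers divide the exponent by exactly $L$. At depth one, the only substantial saving over constant pieces comes from the phenomenon shown by the running example of [2], namely that trailing digits are copied. We have also obtained explicit Gaussian networks, which were left aside in [2].

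Three restrictions remain. Firstly, for smooth units our lower bound depends on the weights, although only through their logarithm. Sigmoidal networks with unrestricted weights are hard to analyse even for Boolean functions [9], and we do not know whether enormous weights can lower the exponent.

Secondly, the level mappings constructed in Theorem 6.3 give most levels to idle atoms. They minimise the cost of numerical accuracy, rather than the cost per informative atom. For programs with only finitely many idle atoms, Corollary 5.5, the first part of Theorem 6.3 and Proposition 6.5 still apply, but we have no formula for the best rate.

Thirdly, we have treated the embedding into a single real number. For the multi-dimensional embeddings of [1], a clause may combine digits from different inputs, and it would be interesting to find the quantity which replaces the copy level there.
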